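\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib}
\numberwithin{equation}{section}
\newtheorem{mythm}{Theorem}
\newtheorem{mylem}{Lemma}
\newtheorem{mycor}{Corollary}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\adj}{adj}

\title{Optimal Bayesian Feature Selection with Correlations\\ in One Pass over the Features}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Optimal Bayesian feature selection (OBFS) is a fast filter when features are modeled as independent. With correlations, exact solutions have been limited to about ten features. We study the correlated Gaussian model with normal-inverse-Wishart priors and a fixed number of blocks of unrestricted size, and prove three results. First, OBFS is NP-hard in the worst case. Second, on data generated by the model it can be matched in one pass over the $p$ features. With probability tending to one as the sample size $n$ grows, a rule using $O(n^2p)$ operations makes at most $1+o(1)$ times as many errors as exact OBFS, uniformly in $p$ and in the proportion $\gamma$ of good features. A variant covers fixed $n$. Third, we determine how many samples optimal selection needs. For equal classes, exact recovery has a sharp threshold, at about $2.67\log p$ when $\gamma$ is fixed, and almost full recovery is possible if and only if $n^2/\log(1/\gamma)\to\infty$. Optimal univariate filtering needs at least order $\gamma p$ and $\log(1/\gamma)$ samples for these two tasks.
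\end{abstract}

\section{Introduction}

An exploratory biomarker study measures thousands of molecular features on a small number of subjects, and asks which features behave differently in two classes. The features are usually strongly correlated. This is a potential source of power, since the other features carry information about the noise in the one being examined. It is also an obstacle, since a model with correlations has far more parameters than there are subjects, and exponentially many feature sets must be compared.

\emph{Optimal Bayesian feature selection} (OBFS) treats the task as a decision problem, with a prior on the set of good features and on their distributions \citep{D13}. \citet{FD19} showed that the minimal risk rule is a simple univariate filter only if the marginal posteriors are those of a model with independent features. The rule is then called \emph{optimal Bayesian feature filtering} (OBF). They identified the use of correlations as a main direction for further work. For Gaussian models with correlated blocks, \citet{FD20} proved consistency with a fixed number of features, and reported that exact computation is feasible for only about ten features. Larger problems are handled by heuristics \citep{FD18}. To our knowledge, no efficient algorithm has been proved to approach OBFS in these models. It has also been unknown whether the exact problem is hard, and how much a solution would gain over OBF.

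Related problems have been studied in other settings. Inverse-Wishart block models are used to cluster variables, with heuristic searches over partitions \citep{MMB15,ATF18}. In multiple testing, \citet{BCFG11} studied rules that attain the Bayes risk to first order under independence. \citet{GC26} obtained such rules under a known one-factor covariance, and showed that one of them differs from the Bayes rule on a set that is negligible relative to the expected number of signals. In our model the covariance within each block is unknown and has no low-rank structure. We also compare with the number of \emph{errors} of the Bayes rule, which can be exponentially smaller than the number of signals. \citet{CZ21} found optimal error exponents for clustering Gaussian mixtures with unknown covariances. Our comparison is finer than an exponent, and it allows clusters of arbitrarily small weight.

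Our approach uses three earlier ideas. The matrix-$t$ distribution can be generated either by rows or by columns \citep{Di67,Da81}, so correlation between features can be exchanged for correlation between sample points. Similar exchanges are used for microarray data by \citet{E09} and \citet{AT12}. The exchange turns the features into draws from a mixture, to which we apply the sequential greedy allocation of \citet{WD11}; see also \citet{TF15}. We analyze the allocation by comparing it with a run that is told the earlier labels, as is done for successive cancellation decoding \citep{A09}.

We make three contributions. (1) Approximating even one marginal posterior is NP-hard in the worst case. (2) On data from the model, a sequential filter whose cost is linear in the number of features makes at most $1+o(1)$ times as many errors as exact OBFS. This is the main result. It needs no relation between sample size, dimension and sparsity. Under weak growth conditions the filter also computes all marginal posteriors to vanishing error. (3) We find the sample sizes at which exact and almost full recovery become possible. For exact recovery, the saving over OBF is exponential.

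Section~\ref{sec:model} describes the model. Section~\ref{sec:selection} reviews optimal selection and proves contribution (1) in Theorem~\ref{thm:hard}. Section~\ref{sec:filter} proves contribution (2) in Theorems~\ref{thm:main} and~\ref{thm:fixed}, and Section~\ref{sec:samples} proves contribution (3) in Theorems~\ref{thm:threshold} and~\ref{thm:obf}. Section~\ref{sec:conclusion} concludes. Supporting lemmas are proved in the Supplementary Material.

\section{Bayesian Model}
\label{sec:model}

\subsection{Correlated Gaussian Model}

Let $F=\{1,\ldots,p\}$ be the set of features. The dataset $S$ has $n=n_0+n_1$ points, of which $n_y$ are in class $y$. The class labels are fixed, with class $0$ listed first. We write $x_f\in\mathbb R^n$ for the values of feature $f$.

There are $u\ge1$ good blocks and $v\ge1$ bad blocks. Each feature independently receives a block label $z_f$, with $P(z_f=j)=w_j$. Here $w_j=\gamma/u$ for a good block, $w_j=(1-\gamma)/v$ for a bad block, and $0<\gamma\le1/2$. The set of features in good blocks is $\bar G$. Put
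\[
L=\log(1/\gamma).
\]

A bad block has one \emph{segment}, consisting of all $n$ points. A good block has two segments, one for each class. For each segment of a block with $d$ features, we independently draw an inverse-Wishart covariance and a mean,
\[
\Sigma\sim\mathcal W_d^{-1}(\kappa+d-1,I_d),\qquad \mu\,|\,\Sigma\sim\mathcal N(0,\Sigma/\nu).
\]
On the features of that block, the points of the segment are independent $\mathcal N(\mu,\Sigma)$ vectors. We fix $\nu>0$ and an integer $\kappa\ge3$, so that $E(\Sigma)$ exists. With these degrees of freedom, the prior on a subset of a block does not depend on the size of the block. Prior locations and scales that depend on the feature can be removed by standardizing.

For $u=v=1$ this is a Gaussian case of the general model of \citet{D13} and \citet{FD19}, with full covariance matrices on the good and the bad features. For other $u$ and $v$ it is a case of the block model of \citet{FD18}. Each single feature follows the independent Gaussian model on which OBF is based.

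Throughout, $u,v,\kappa,\nu$ are fixed, and samples are \emph{balanced}: $n_0,n_1\ge\rho n$ for a fixed $\rho>0$. Positive constants $c$ and $C$ may depend on these quantities and on the threshold $T$ below, but not on $n$, $p$ or $\gamma$.

\subsection{An Equivalent Conditionally Independent Model}
\label{sec:dual}

Let $K_m=I_m+\mathbf 1\mathbf 1^T/\nu$. By the usual conjugate calculation, the $m\times d$ data matrix $X$ of a segment has marginal density
\begin{equation}
\label{eq:marginal}
\frac{\Gamma_d((\kappa+d+m-1)/2)}{\pi^{md/2}\,\Gamma_d((\kappa+d-1)/2)\,|K_m|^{d/2}}\;
\bigl|I_d+X^TK_m^{-1}X\bigr|^{-(\kappa+d+m-1)/2}.
\end{equation}
The next lemma applies the symmetry of this density noted by \citet{Di67} and \citet{Da81}.

\begin{mylem}
\label{lem:dual}
The joint law of the block labels and $S$ is unchanged if the data are generated as follows. For each segment, of size $m$ say, independently draw a Wishart matrix $\mathcal W_m(m+\kappa-1,K_m^{-1})$. Let $\Omega_j$ be the $n\times n$ block-diagonal matrix formed from the segments of block $j$. Given $\Omega=(\Omega_j)$ and the labels, draw the $x_f$ independently from $\mathcal N(0,\Omega_{z_f}^{-1})$.
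\end{mylem}

\begin{proof}
Integrating out the Wishart matrix of a segment gives a density proportional to $|K_m+XX^T|^{-(\kappa+d+m-1)/2}$. Since $|K_m+XX^T|=|K_m|\,|I_d+X^TK_m^{-1}X|$, this probability density is proportional to \eqref{eq:marginal}, and hence equal to it.
\end{proof}

We use this representation from now on. Its parameter $\Omega$ has dimension $O(n^2)$, however large $p$ is. Let $\phi_j$ be the density of $\mathcal N(0,\Omega_j^{-1})$, and define
\[
Q_j(x)=x^T\Omega_jx,\qquad g=\sum_{j\text{ good}}w_j\phi_j,\qquad b=\sum_{j\text{ bad}}w_j\phi_j,\qquad q=\frac{g}{g+b}.
\]
Given $\Omega$, the pairs $(z_f,x_f)$ are independent with density $w_j\phi_j(x)$. Therefore
\begin{equation}
\label{eq:average}
\pi^*(f)\equiv P(f\in\bar G\,|\,S)=E\bigl(q(x_f)\,|\,S\bigr).
\end{equation}

Suppose $d\ge0$ features are known to lie in block $j$. Let $X$ contain their values on a segment of size $m$, and put $V=K_m+XX^T$. The Wishart matrix of the segment then has posterior $\mathcal W_m(m+\kappa+d-1,V^{-1})$. On this segment, another feature of the block has predictive density
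\begin{equation}
\label{eq:predictive}
\frac{\Gamma((\kappa+d+m)/2)}{\Gamma((\kappa+d)/2)\,\pi^{m/2}|V|^{1/2}}\,\bigl(1+x^TV^{-1}x\bigr)^{-(\kappa+d+m)/2}.
\end{equation}
This is the law of $V^{1/2}\xi/\chi_{\kappa+d}$ with $\xi$ standard normal. We write $\hat\phi_j$ for the product of \eqref{eq:predictive} over the segments of block $j$.

\section{Optimal Bayesian Feature Selection}
\label{sec:selection}

\subsection{Minimal Risk}

Under a loss that is additive over features, the \emph{minimal risk} (MR) rule is
\[
G^{MR}=\{f\in F:\pi^*(f)>T\},
\]
where $T$ is determined by the costs \citep{FD19}. We fix $T\in(0,1)$. A set $G$ mislabels $\err(G)=|G\triangle\bar G|$ features, and $T=1/2$ minimizes the expectation of this number. The natural scale for the number of errors is $pr$, where
\[
r=r(\Omega)=\int\min(g,b)\,dx .
\]

\begin{mylem}
\label{lem:lower}
Let $G$ be any selection rule. Given $\Omega$, $\err(G)$ is stochastically at least binomial$(p,r)$. If $N$ is a nonnegative integer variable with $N/(pr)\to0$ in probability, then $P(N>\epsilon\err(G))\to0$ for every $\epsilon>0$.
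\end{mylem}

\begin{proof}
Given $\Omega$ and $S$, the features are mislabeled independently, with probabilities at least $\min(q(x_f),1-q(x_f))$. Given $\Omega$, these lower bounds are independent with mean $r$. This proves the first claim. For the second, fix $B>0$. The event $\{pr\le B,\ N\ge1\}$ has vanishing probability, as does $\{N>\epsilon pr/2\}$. By Chebyshev's inequality, $P(pr>B,\ \err(G)<pr/2)\le4/B$. Now let $B\to\infty$.
\end{proof}

\subsection{Worst-Case Complexity}

Unless P${}={}$NP, the following theorem rules out a polynomial-time algorithm that finds $G^{MR}$ for every dataset.

\begin{mythm}
\label{thm:hard}
Let $u=v=1$ and fix $\gamma$. Given an integer dataset with $n_0=n_1$ and a feature $f$, it is NP-hard to distinguish $\pi^*(f)\le2^{-p}$ from $\pi^*(f)\ge1-2^{-p}$.
\end{mythm}

\begin{proof}
We reduce from deciding whether a graph has a clique of size $a\ge2$ \citep{K72}. We may add isolated vertices, or add vertices adjacent to all others and raise $a$ accordingly. Thus we may assume that the graph has $2a+\lfloor\kappa/2\rfloor$ vertices. The features are these vertices and a set $Z$ of $a$ new ones, so $p=3a+\lfloor\kappa/2\rfloor$.

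Let $A$ be the symmetric $p\times p$ matrix with entry $2$ on each edge of the graph and on each pair in $Z$, except for one pair in $Z$ with entry $1$. All other entries are zero. Let $A_G$ be the principal submatrix on $G$, and put $\omega(G)=\frac12\tr A_G^2$. A clique of size $a$ in the graph has $\omega=4\binom a2$, the set $Z$ has $\omega=4\binom a2-3$, and every other set of size $a$ has $\omega\le4\binom a2-4$. It suffices to construct data for which the maximizers of $\omega$ among sets of size $a$ have total posterior probability at least $1-2^{-p}$. We can then take any $f\in Z$.

Let $D=4p^2$ and $n=1024p^5$, and let $R$ be a positive integer. The integer matrix $DI+(-1)^yA$ is diagonally dominant. It is therefore a sum of at most $pD$ matrices $\zeta\zeta^T$, where each $\zeta$ is a coordinate vector or a sum or difference of two coordinate vectors. For each term, put the points $R\zeta$ and $-R\zeta$ in class $y$. Add zero points until the class has size $n/2$. Each class has mean zero, so $X^TK_m^{-1}X=X^TX$ in \eqref{eq:marginal}. This Gram matrix is $2R^2(DI+(-1)^yA)$ in class $y$, and $4R^2DI$ in the whole sample.

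For $|G|=d$, multiplying the three marginal densities gives
\begin{equation}
\label{eq:hardpost}
P(\bar G=G\,|\,S)\propto C_d\,R^{-E(d)}\,\bigl|I-\delta^2A_G^2\bigr|^{-(\kappa+d+n/2-1)/2},
\end{equation}
where
\[
E(d)=2d(\kappa+d-1)+(p-d)(\kappa+p-d-1),\qquad \delta=\frac{2R^2}{1+2R^2D}\in\Bigl[\frac1{2D},\frac1D\Bigr].
\]
The factor $C_d$ depends on $G$ only through $d$, and $|\log C_d|$ is bounded by a polynomial in $p$ that does not depend on $R$. Since $\tr A_G^4\le16p^4=D^2$,
\[
0\le-\log|I-\delta^2A_G^2|-2\delta^2\omega(G)\le\delta^4\tr A_G^4\le\delta^2 .
\]
Among sets of size $a$, a maximizer of $\omega$ is thus more probable than any non-maximizer by a factor of at least $\exp(n\delta^2/4)\ge e^{4p}$.

The quadratic $E(d)$ is minimized at $(2p-\kappa+1)/6\in\{a,a+1/6\}$. Hence $E(d)\ge E(a)+1$ for all integers $d\ne a$. By \eqref{eq:hardpost}, we can choose $R$ with polynomially many bits so that a maximizer also beats every set of another size by a factor $e^{4p}$. All remaining sets together then have probability at most $2^pe^{-4p}<2^{-p}$.
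\end{proof}

\section{Sequential Bayesian Feature Filtering}
\label{sec:filter}

\subsection{The Selection Rule}

\emph{Sequential Bayesian filtering} (SBF) keeps a list of features for each block. All lists start empty. Put
\[
M=n^6,\qquad \Delta=n\log^2n .
\]
If $L\le n^{7/4}$, every list has capacity $M$ and $\hat w_j=w_j$. If $L>n^{7/4}$, we make two changes for good blocks: their lists have capacity zero, and $\hat w_j=e^{-\Delta}w_j$. For $f=1,\ldots,p$, SBF takes the following steps.
\begin{enumerate}
\item Compute each $\hat\phi_j(x_f)$ from \eqref{eq:predictive}, treating the features in list $j$ as known members of block $j$.
\item Put $\hat g=\sum_{j\text{ good}}\hat w_j\hat\phi_j$ and $\hat b=\sum_{j\text{ bad}}\hat w_j\hat\phi_j$, and give $f$ the score
\[
\hat\pi(f)=\frac{\hat g(x_f)}{\hat g(x_f)+\hat b(x_f)}.
\]
\item Find the $j$ that maximizes $\hat w_j\hat\phi_j(x_f)$, taking the smallest index in a tie. Add $f$ to list $j$ unless it is full.
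\end{enumerate}
The output is $\hat G=\{f:\hat\pi(f)>T\}$.

Adding a feature changes each matrix $V$ of its block by rank one, so $V^{-1}$ and $|V|$ can be updated in $O(n^2)$ operations. The total cost is $O(n^2p)$, counting arithmetic operations and evaluations of $\exp$, $\log$ and $\Gamma$. With empty lists and $\hat w_j=w_j$, the score is that of OBF. Later scores depend on earlier features, so SBF is not a univariate filter in the sense of \citet{FD19}.

\subsection{Comparison with Exact Selection}

The following theorem is our main result. Its probabilities refer to the model of Section~\ref{sec:model}. Part (i) places no condition on $p$ or $\gamma$, so its convergence is uniform in both. The conditions in parts (ii) and (iii) allow $p$ and $1/\gamma$ to grow faster than exponentially in $n$. By part (ii), SBF returns exactly $G^{MR}$, with probability tending to one, whenever $G^{MR}$ makes a bounded number of errors.

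\begin{mythm}
\label{thm:main}
Let $n\to\infty$, and let $p\ge1$ and $\gamma\in(0,1/2]$ depend on $n$ in any way. Then $\err(\hat G)=O_P(pr)$, and for every $\epsilon>0$ the following hold with probability tending to one.
\begin{enumerate}
\item[(i)] At most $\epsilon\err(G^{MR})$ features are mislabeled by $\hat G$ but not by $G^{MR}$. In particular,
\[
\err(\hat G)\le(1+\epsilon)\err(G^{MR}).
\]
\item[(ii)] If $L\le n^{7/4}$, then $|\hat G\triangle G^{MR}|\le\epsilon\err(G^{MR})$.
\item[(iii)] If $L\le n^{7/4}$ and $\log p\le n^{7/4}$, then $\max_{f\in F}|\hat\pi(f)-\pi^*(f)|\le\epsilon$.
\end{enumerate}
\end{mythm}

\begin{proof}
Use Lemma~\ref{lem:dual} to extend the features to an infinite sequence, of which $S$ contains the first $p$. The \emph{ideal run} is SBF with $z_f$ used in place of the maximizer in step 3. Let $\tau$ be the step at which its last list becomes full. This is a stopping time for the block labels. Below, $\hat\phi_j$, $\hat g$ and $\hat b$ denote the functions in use after step $\tau$.

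Lemmas~\ref{lem:typical}--\ref{lem:plugin} give an event $\mathcal E$ with $P(\mathcal E)\to1$, determined by $\Omega$ and the first $\tau$ labels and vectors, on which the following hold.
\begin{enumerate}
\item[(E1)] All eigenvalues of all $\Omega_j$ lie in $[n^{-2},Cn]$. The value $\log|\Omega_j|$ is within $\sqrt n$ of $\log n!$ for bad $j$, and of $\log(n_0!\,n_1!)$ for good $j$. For good $i$ and bad $j$, the eigenvalues $\lambda_l$ of $\Omega_i^{-1}\Omega_j$ satisfy $\sum_l\sqrt{\lambda_l}\le\Delta$.
\item[(E2)] SBF and the ideal run have the same scores, and the same lists up to renaming blocks of the same type. Also $\max_{f\le\tau}|\hat\pi(f)-I(f\in\bar G)|\le\eta_n$, for a deterministic $\eta_n\to0$.
\item[(E3)] For each list of capacity $M$ and all $x$ with $Q_j(x)\le n^3$,
\[
|\log\hat\phi_j(x)-\log\phi_j(x)|\le Cn^{-5/2}\bigl(n+Q_j(x)\bigr).
\]
\end{enumerate}
By (E1), $\log\phi_j=-Q_j/2+O(n\log n)$. Integrating over $[-1/n,1/n]^n$ gives
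\begin{equation}
\label{eq:rlower}
r\ge\gamma e^{-Cn\log n}.
\end{equation}
The predictive densities decrease along rays from the origin. For lists of capacity $M$, (E3) therefore gives
\begin{equation}
\label{eq:crude}
\log\hat\phi_j=-Q_j/2+O(n\log n)\ \text{ if }Q_j\le n^3,\qquad \hat\phi_j\le e^{-n^3/3}\ \text{ otherwise}.
\end{equation}

We use two further observations. First, given $\Omega$ and the first $\tau$ labels and vectors, the later pairs $(z_f,x_f)$ are independent with density $w_j\phi_j(x)$. Consider a set of pairs $(j,x)$ determined by this information. If its probability on $\mathcal E$ is $o(r)$ or $O(r)$, then by Markov's inequality it contains $o_P(pr)$ or $O_P(pr)$ of the features $\tau<f\le p$.

Second, let $A\subseteq F$ and $a_f\in[0,1]$ be functions of $S$. Let $Y_f$ be either $q(x_f)$ or $I(f\in\bar G)$, so that $E(Y_f|S)=\pi^*(f)$ by \eqref{eq:average}. If $\max_{f\in A}|a_f-Y_f|\le\eta$ on $\mathcal E$, then
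\begin{equation}
\label{eq:transfer}
\max_{f\in A}|a_f-\pi^*(f)|\le\eta+P(\mathcal E^c|S)=\eta+o_P(1).
\end{equation}
When we apply this, $A$ is defined from the actual run of SBF. It is then a function of $S$, and on $\mathcal E$ it equals its ideal counterpart.

By passing to subsequences, we may treat two cases separately.

\medskip\noindent\textbf{Case 1: $L\le n^{7/4}$.}
Considering $Q_j\le8n^2$ and $Q_j>8n^2$ in turn, we see from (E3) and \eqref{eq:crude} that
\[
|\hat\phi_j-\phi_j|\le Cn^{-1/2}\hat\phi_j+e^{-3n^2}\quad\text{on }\mathbb R^n.
\]
Let $\mathcal A=\{x:\hat g+\hat b<e^{-n^2}\}$. Outside $\mathcal A$ we have $|\hat g/(\hat g+\hat b)-q|\le Cn^{-1/2}$. On $\mathcal A$ we have $g+b\le2e^{-n^2}$, which forces $Q_j\ge n^2$ for every $j$. By \eqref{eq:rlower},
\begin{equation}
\label{eq:tail}
\int_{\mathcal A}(g+b)\le P(\chi^2_n\ge n^2)\le e^{-n^2/3}=o(r).
\end{equation}
Apply \eqref{eq:transfer} with $a_f=\hat\pi(f)$, first to the features $f\le\tau$ and then to the later features with $x_f\notin\mathcal A$. The maximum of $|\hat\pi(f)-\pi^*(f)|$ over both groups is $o_P(1)$. If $\log p\le n^{7/4}$, then by \eqref{eq:tail} the two groups exhaust $F$ with probability tending to one. This proves (iii).

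For general $p$, there is a deterministic $\eta_n'\to0$ with the following property. With probability tending to one, every $f\in\hat G\triangle G^{MR}$ has $f>\tau$ and satisfies $x_f\in\mathcal A$ or $|q(x_f)-T|\le\eta_n'$. By Lemma~\ref{lem:boundary}, the set $\{|q-T|\le\eta_n'\}$ has probability $O(\eta_n'r)$ under $g+b$. Hence $|\hat G\triangle G^{MR}|=o_P(pr)$, and Lemma~\ref{lem:lower} gives (ii) and (i).

SBF makes no error up to step $\tau$. A later error with $x_f\notin\mathcal A$ is a good feature with $q\le T+o(1)$ or a bad feature with $q\ge T-o(1)$. These events have probability $O(r)$, so $\err(\hat G)=O_P(pr)$.

\medskip\noindent\textbf{Case 2: $L>n^{7/4}$.}
Again there is no error up to step $\tau$. Let $\mathcal S=\{x:(1-T)\hat g>T\hat b\}$ be the later selection region. Given the lists, the conditional mean of $b(x)$ is $\hat b(x)$. Hence
\[
E\int_{\mathcal S}b=E\int_{\mathcal S}\hat b\le C\int\hat g=C\gamma e^{-\Delta}.
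\]
By Markov's inequality, we may add to $\mathcal E$ the requirement $\int_{\mathcal S}b\le\gamma e^{-\Delta/2}$. This is $o(r)$ by \eqref{eq:rlower}, so SBF selects $o_P(pr)$ bad features.

Now consider missed good features. Put $L'=\min(L,n^{5/2})$ and $\mathcal U=\{x:\hat b\ge e^{\Delta-L'}\}$. On $\mathcal U$, some bad $j$ has $\hat\phi_j\ge e^{\Delta-L'}$. Then $Q_j\le n^3$ by \eqref{eq:crude}, and $b\ge e^{\Delta-L'-C\sqrt n}$ by (E3). Since $g\le e^{-L+Cn\log n}$ everywhere, $q\le e^{-\Delta/2}$ on $\mathcal U$. In particular, $\int_{\mathcal U}g\le r$. Apply \eqref{eq:transfer} with $a_f=0$. With probability tending to one, $G^{MR}$ misses every good feature with $f>\tau$ and $x_f\in\mathcal U$. Both (i) and $\err(\hat G)=O_P(pr)$ will therefore follow, using Lemma~\ref{lem:lower}, once we show that
\begin{equation}
\label{eq:goal}
w_iP_i(\mathcal Z)=o(r)\quad\text{for every good }i,
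\end{equation}
where $\mathcal Z=(\mathcal U\cup\mathcal S)^c$ and $P_i$ has density $\phi_i$.

For bad $j$, let $H_j(y)=P_i(Q_j\le y)$. This is the distribution function of $\sum_l\lambda_l\xi_l^2$, with the $\lambda_l$ of (E1) and independent standard normal $\xi_l$. Put $y_\pm=2L'\pm4\Delta$. By \eqref{eq:crude}, $\{Q_j\le y_-\}\subseteq\mathcal U$, and so
\begin{equation}
\label{eq:rH}
r\ge w_iH_j(y_-)\quad\text{for every bad }j.
\end{equation}
If $L>n^{5/2}$, then $P_i(\mathcal Z)\le1-H_j(y_-)\le\Delta^2/y_-\to0$, and \eqref{eq:goal} follows from \eqref{eq:rH}.

Suppose instead that $L\le n^{5/2}$. By (E1), $P_i(\|x\|>n^3)\le e^{-n^2}$. If $\|x\|\le n^3$, then \eqref{eq:predictive} with $d=0$ gives $\hat g(x)\ge e^{-L-\Delta-Cn\log n}$. If such an $x$ lies outside $\mathcal S$, then $Q_j(x)\le y_+$ for some bad $j$, by \eqref{eq:crude}. Thus
\[
P_i(\mathcal Z)\le e^{-n^2}+\sum_{j\text{ bad}}\bigl(H_j(y_+)-H_j(y_-)\bigr).
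\]
By Lemma~\ref{lem:ball} and (E1),
\[
\log\frac{H_j(y_+)}{H_j(y_-)}\le\frac{C\Delta}{L}\Bigl(1+\frac{\Delta^2}{L}\Bigr)=O(n^{-1/2}\log^6n).
\]
Together with \eqref{eq:rH} and \eqref{eq:rlower}, this proves \eqref{eq:goal}.
\end{proof}

\subsection{Fixed Sample Size}

If $n$ stays fixed, the early greedy choices need not be correct. We then sum over the labels of a few features. Let $k=u+v$ and $M_0=\lceil\log_k\log p\rceil$, and define
\[
\tilde\pi(f)=P(f\in\bar G\,|\,x_1,\ldots,x_{M_0},x_f),\qquad\tilde G=\{f:\tilde\pi(f)>T\}.
\]
The first $M_0$ features have $O(\log p)$ labelings, so \eqref{eq:predictive} gives $\tilde G$ in $O(n^2p\log p)$ operations.

\begin{mythm}
\label{thm:fixed}
Fix $n_0,n_1\ge1$. Let $p\to\infty$, with $\gamma\in(0,1/2]$ depending on $p$ in any way. Then $P(|\tilde G\triangle G^{MR}|\le\epsilon\err(G^{MR}))\to1$ for every $\epsilon>0$.
\end{mythm}

\begin{proof}
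We have $r/\gamma\ge\int\min_j\phi_j$, which is positive and has a fixed law. By Lemma~\ref{lem:lower}, it suffices to show $E|\tilde G\triangle G^{MR}|=o(\gamma p)$. Passing to a subsequence, assume $\gamma\to\gamma_0$.

Suppose $\gamma_0=0$. Both $\tilde\pi(f)$ and $\pi^*(f)$ are conditional means of $q(x_f)$. By the inequalities of Markov and Jensen, each exceeds $T$ with probability at most
\[
\frac2TE\bigl(q(x_f)-T/2\bigr)_+\le\frac2TE\int_{\{q>T/2\}}g .
\]
This is $o(\gamma)$ by dominated convergence, because $g/\gamma$ does not depend on $\gamma$ and $q\to0$ pointwise. Both selected sets thus have expected size $o(\gamma p)$.

Suppose $\gamma_0>0$. Let $x$ be an additional feature, and let $D(m,\gamma)$ be the mean squared difference between $q(x)$ and $E(q(x)|x_1,\ldots,x_m,x)$. It is nonincreasing in $m$, and it is continuous in $\gamma$ by dominated convergence. The infinite sequence $x_1,x_2,\ldots$ determines the density $g+b$. It therefore determines the components of this density, since finite Gaussian mixtures are identifiable \citep{YS68}. Almost surely, the good components are exactly those whose covariance is block-diagonal across the classes. Hence the sequence determines $q$, and martingale convergence gives $D(m,\gamma_0)\to0$. By monotonicity and continuity, $D(M_0,\gamma)\to0$.

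For $f>M_0$, it follows that $\tilde\pi(f)-q(x_f)\to0$ in mean square. The same holds for $\pi^*(f)$, which conditions on more data. At $\gamma_0$ we have $P(q(x_f)=T)=0$, since $(1-T)g-Tb$ is a nonzero analytic function. The law of $q(x_f)$ is weakly continuous in $\gamma$, so $P(f\in\tilde G\triangle G^{MR})\to0$. This probability is the same for all $f>M_0$, and $M_0=o(p)$.
\end{proof}

\begin{mycor}
For each $\epsilon>0$ there is a rule $G$, computable in $O_\epsilon(n^2p\log(2p))$ operations, such that
\[
P\bigl(\err(G)\le(1+\epsilon)\err(G^{MR})\bigr)\ge1-\epsilon
\]
for all balanced sample sizes, all $p\ge1$ and all $\gamma\in(0,1/2]$.
\end{mycor}

\begin{proof}
Theorem~\ref{thm:main} covers all $n$ above a constant. For the finitely many remaining sample sizes, Theorem~\ref{thm:fixed} covers all $p$ above a constant. Otherwise, compute $G^{MR}$ by enumeration.
\end{proof}

\section{Sample Complexity}
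\label{sec:samples}

\subsection{Optimal Selection}

By Lemma~\ref{lem:lower} and Theorem~\ref{thm:main}, the performance of the best rule is governed by $r$. We now evaluate $r$ for equal class sizes. Define
\[
\psi(t)=\log\Bigl(\sqrt{t/2}+\sqrt{1-t}\Bigr)+\frac t2\log2,\qquad 0\le t\le1 .
\]
This function is strictly concave. It vanishes at both endpoints and has infinite slope there. Its maximum is approximately $0.3752$.

Part (i) of the next theorem says that, for $\gamma=p^{-\beta+o(1)}$, exact recovery has a sharp threshold at
\[
n=\Bigl(\min_{0<t<1}\frac{1-\beta t}{\psi(t)}\Bigr)\log p .
\]
The constant does not depend on $u,v,\kappa$ or $\nu$, and it is approximately $2.67$ when $\beta=0$. For $0<\beta<1$, part (ii) says that the errors become a vanishing fraction of the number of good features once $n/\sqrt{\log p}\to\infty$.

\begin{mythm}
\label{thm:threshold}
Let $n_0=n_1\to\infty$.
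\begin{enumerate}
\item[(i)] Suppose $n/\log p\to\alpha\in(0,\infty)$ and $L/\log p\to\beta\in[0,1)$. Put
\[
\theta=1-\max_{0\le t\le1}\{\beta t+\alpha\psi(t)\}.
\]
If $\theta<0$, then $P(\hat G=G^{MR}=\bar G)\to1$. If $\theta>0$, then $\err(\hat G)=p^{\theta+o_P(1)}$, and every rule makes at least $p^{\theta-o_P(1)}$ errors.
\item[(ii)] Suppose $\gamma p\to\infty$. If $L/n^2\to0$, then $\err(\hat G)/(\gamma p)\to0$ in probability. Otherwise no rule has this property.
\end{enumerate}
\end{mythm}

\begin{proof}
For (i), Lemma~\ref{lem:lower} and Theorem~\ref{thm:main} reduce the claim to $pr=p^{\theta+o_P(1)}$. Up to constant factors, $r$ is the largest of the integrals $\int\min(\gamma\phi_i,\phi_j)$ over good $i$ and bad $j$. Fix such a pair. For $0<t<1$, put $\Omega(t)=t\Omega_i+(1-t)\Omega_j$ and
\[
Z(t)=\int(\gamma\phi_i)^t\phi_j^{1-t}=\gamma^t\,\frac{|\Omega_i|^{t/2}|\Omega_j|^{(1-t)/2}}{|\Omega(t)|^{1/2}} .
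\]
By (E1) and Lemma~\ref{lem:det}, $\log Z(t)/\log p\to-\beta t-\alpha\psi(t)$ in probability. Since $\log Z$ is convex, the convergence is uniform on compact subsets of $(0,1)$. The minimizer $\hat t$ of $Z$ therefore converges in probability to the unique minimizer of the limit, which lies in $(0,1)$. Thus $Z(\hat t)=p^{\theta-1+o_P(1)}$.

Let $Y=\log(\gamma\phi_i/\phi_j)$, and let $E_t$ denote expectation under $\mathcal N(0,\Omega(t)^{-1})$. A change of measure and Jensen's inequality give
\[
Z(t)\ge\int\min(\gamma\phi_i,\phi_j)=Z(t)\,E_t\min\bigl(e^{(1-t)Y},e^{-tY}\bigr)\ge Z(t)e^{-E_t|Y|}.
\]
At $t=\hat t$ we have $E_tY=0$. The variance of $Y$ is $\frac12\tr[(\Omega(t)^{-1}(\Omega_i-\Omega_j))^2]$, and the eigenvalues of $\Omega(t)^{-1}(\Omega_i-\Omega_j)$ lie in $[-1/(1-t),1/t]$. Hence $E_{\hat t}|Y|=O_P(\sqrt n)=o_P(\log p)$, which proves (i).

For (ii), let $x$ be a good feature and $j$ a bad block. Averaging over $\Omega$, the variable $Q_j(x)$ is the product of $x^TK_n^{-1}x$ and an independent $\chi^2_{n+\kappa-1}$. The first factor lies between the centered sum of squares in class $0$ and $\|x\|^2$. The class means and variances of $x$ have a prior that does not depend on $n$, and they can all be arbitrarily close to zero. Consequently
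\begin{equation}
\label{eq:Qscale}
P(Q_j(x)\le y)\to0\ \text{ if }y=o(n^2),\qquad \liminf P(Q_j(x)\le\delta n^2)>0\ \text{ for every }\delta>0 .
\end{equation}

Suppose $L=o(n^2)$, and put $y=8(L+n)$. Consider the classifier that calls a feature good when $Q_j>y$ for all bad $j$. Given $\Omega$, its error probability is at least $r$. It errs on a bad feature with probability at most $P(\chi^2_n>y)\le2^{n/2}e^{-y/4}=o(\gamma)$. It errs on a good feature with probability $o(1)$, by \eqref{eq:Qscale}. Thus $E(r)=o(\gamma)$, and $\err(\hat G)=o_P(\gamma p)$.

Otherwise $L\ge\delta n^2$ along a subsequence, for some $\delta>0$. Under (E1), $g\le b$ on $\{Q_j\le\delta n^2\}$, so $r\ge(\gamma/u)P_i(Q_j\le\delta n^2)$. The last probability is at most one, and its mean is bounded away from zero by \eqref{eq:Qscale}. Hence $r/\gamma$ does not tend to zero in probability, and Lemma~\ref{lem:lower} completes the proof.
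\end{proof}

\subsection{Univariate Filtering}

OBF selects $f$ when $P(f\in\bar G|x_f)>T$. A \emph{simple univariate filter} is any rule that decides on $f$ using only $f$ and $x_f$. Its expected number of errors depends only on the law of a single feature, so OBF with $T=1/2$ minimizes this number among all such filters. The next theorem shows that OBF needs at least order $\gamma p$ samples for exact recovery, and at least order $L$ samples to find a positive fraction of the good features.

\begin{mythm}
\label{thm:obf}
Let $n_0=n_1\to\infty$.
\begin{enumerate}
\item[(i)] Suppose $\gamma p/n\to\infty$. For each $\epsilon>0$ there is $c_\epsilon>0$ such that, for large $n$, OBF misses at least $c_\epsilon\gamma p/n$ good features with probability at least $1-\epsilon$. Hence every simple univariate filter makes at least $c\gamma p/n$ errors in expectation.
\item[(ii)] If $L/n\to\infty$, the probability that OBF selects a given good feature tends to zero.
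\end{enumerate}
\end{mythm}

\begin{proof}
Put $m=n/2$, and let $x^{(y)}$ be the part of a feature $x$ in class $y$. Let $s=1+x^TK_n^{-1}x$ and $s_y=1+(x^{(y)})^TK_m^{-1}x^{(y)}$. By \eqref{eq:predictive} and Stirling's formula, the posterior odds $h$ used by OBF satisfy
\begin{equation}
\label{eq:odds}
h\le\frac{C\gamma}{n}\,\frac{(s/n)^{(\kappa+n)/2}}{(s_0/m)^{(\kappa+m)/2}(s_1/m)^{(\kappa+m)/2}} .
\end{equation}
For a good feature, $\log(s/n)$ and $\log(s_y/m)$ are bounded in probability. Thus $\log h\le-L+O_P(n)$, which proves (ii).

For (i), fix a good block. Let $\hat\mu_y$ and $\hat\sigma_y$ be the mean and variance, with divisor $m$, of the entries of $x^{(y)}$. We claim that there are constants $B',c'>0$ with the following property. With probability at least $1-\epsilon/2$ over $\Omega$, each pair $(\hat\mu_y,\hat\sigma_y)$ has conditional density at least $c'$ on $[-1,1]\times[B',2B']$.

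Assume the claim. The two pairs are independent given $\Omega$. With conditional probability at least of order $1/n$, both lie in the rectangle and they differ by at most $n^{-1/2}$ in each coordinate. In that case $s_y/m\ge\hat\sigma_y$ and
\[
s/n=\tfrac12(\hat\sigma_0+\hat\sigma_1)+O(1/n)=\sqrt{\hat\sigma_0\hat\sigma_1}\,\bigl(1+O(1/n)\bigr).
\]
Then $h=O(1/n)$ by \eqref{eq:odds}, and the feature is missed. The features are independent given $\Omega$, so (i) follows from Chebyshev's inequality.

To prove the claim, fix a class and drop its index. Let $\Psi^{-1}$ be the Wishart matrix of the segment, so that $x\sim\mathcal N(0,\Psi)$. For $B$ large, the following hold with probability at least $1-\epsilon/4$:
\[
B^{-1}\le\operatorname{Var}(\hat\mu|\Psi)\le B,\qquad \tr\Psi\le Bm,\qquad e^T\Psi^{-1}e\le B/m\ \text{ for some unit }e\perp\mathbf 1 .
\]
Indeed, $\operatorname{Var}(\hat\mu|\Psi)$ is distributed as $(1/m+1/\nu)/\chi^2_\kappa$, and $E\tr\Psi=O(m)$. For the third statement, the restriction $W$ of $\Psi^{-1}$ to $\mathbf 1^\perp$ is $\mathcal W_{m-1}(m+\kappa-1,I)$. Partition $W$ after its first coordinate. Then
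\[
\|W^{-1}\|\ge\frac{(W^{-2})_{11}}{(W^{-1})_{11}}\ge(W^{-1})_{11}\,\|W_{22}^{-1}W_{21}\|^2 .
\]
The last two factors are distributed as $1/\chi^2_{\kappa+1}$ and $\chi^2_{m-2}/\chi^2_{\kappa+2}$, which gives the statement.

Put $a^2=1/(e^T\Psi^{-1}e)$, which lies in $[m/B,Bm]$. Since $\Psi-a^2ee^T$ is positive semidefinite, we may write $x=a\xi e+x'$, with $\xi$ standard normal and $x'$ an independent centered Gaussian vector. The mean $\hat\mu$ depends only on $x'$. Regressing $x'$ on $\hat\mu$ shows that $E(\|x'\|^2|\hat\mu)\le(1+B)Bm$ when $|\hat\mu|\le1$. Take $B'=4B(1+B)$. Then $\|x'\|^2\le B'm/2$ with conditional probability at least $1/2$. For such $x'$,
\[
m\hat\sigma=(a\xi+e^Tx')^2+R,\qquad 0\le R\le B'm/2,
\]
where $R$ depends only on $x'$. Changing variables from $\xi$ to $\hat\sigma$ bounds the conditional density of $\hat\sigma$ below on $[B',2B']$. The density of $\hat\mu$ is bounded below on $[-1,1]$, and the claim follows.
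\end{proof}

\section{Conclusion}
\label{sec:conclusion}

In the correlated Gaussian model, optimal selection is hard on the worst datasets, but on typical datasets its performance can be matched in time linear in the number of features. Once correlation is moved from the features to the sample points, the features are conditionally independent given a few $n\times n$ matrices, and each feature helps to estimate them. When a fixed proportion of the features is good, this reduces the sample size for exact recovery from at least order $p$ to order $\log p$.

The guarantees have limits. They hold in probability under the model, whose correlations within a block remain strong as the block grows. They do not cover misspecified models or a growing number of small blocks, and they do not address the maximum a posteriori criterion. The failure probabilities obtained in the proofs decrease slowly with $n$, and we have not studied small-sample performance numerically. Lemma~\ref{lem:dual} holds for any number of blocks, so it may also help with the first of these extensions that one would want in practice, a model with many blocks of widely varying size.

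\section*{Supplementary Material}
\setcounter{section}{0}
\setcounter{mylem}{0}
\renewcommand{\thesection}{S\arabic{section}}
\renewcommand{\themylem}{S\arabic{mylem}}

\section{Proof of Lemmas}

We use standard facts about $W\sim\mathcal W_m(N,\Psi)$ \citep[Chapter 3]{M82}. For fixed $x\ne0$,
\[
\frac{x^TWx}{x^T\Psi x}\sim\chi^2_N,\qquad \frac{x^T\Psi^{-1}x}{x^TW^{-1}x}\sim\chi^2_{N-m+1},\qquad E(W^{-1})=\frac{\Psi^{-1}}{N-m-1}.
\]
If $\Psi=I$, then $|W|$ is a product of independent variables $\chi^2_{N-m+1},\ldots,\chi^2_N$. In that case, with probability at least $1-2e^{-m/2}$, the square roots of all eigenvalues of $W$ are within $2\sqrt m$ of $\sqrt N$ \citep[Theorem II.13]{DS01}.

\begin{mylem}
\label{lem:typical}
Property (E1) holds with probability tending to one.
\end{mylem}

\begin{proof}
The matrix of a segment is $K_m^{-1/2}WK_m^{-1/2}$ with $W\sim\mathcal W_m(m+\kappa-1,I)$. Its norm is at most $\|W\|$, which is at most $Cn$ with probability tending to one. Its inverse has expected trace $O(n)$. This gives the eigenvalue bounds. The variable $\log|W|$ has mean $\log m!+O(\log n)$ and variance $O(\log n)$, and $\log|K_m|=O(\log n)$. This gives the determinant bounds.

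Let $\sigma_1\ge\sigma_2\ge\cdots$ be the eigenvalues of $W^{-1}$. Let $W'$ be $W$ with its last $l\ge0$ rows and columns removed, where $2l+1\le m$. Then
\[
E\tr(W')^{-1}=\frac{m-l}{l+\kappa-2}\le\frac m{l+1}.
\]
By interlacing, $\sigma_{2l+1}$ is at most the $(l+1)$th largest eigenvalue of $(W')^{-1}$. Hence $E\sigma_{2l+1}\le m/(l+1)^2$, and $E\tr W^{-1/2}\le C\sqrt n\log n$. The matrix $(K_m^{1/2}-I)W^{-1/2}$ has rank one and expected norm $O(\sqrt n)$. The nuclear norm of $K_m^{1/2}W^{-1/2}$ is therefore $O_P(\sqrt n\log n)$, and so is $\tr\Omega_i^{-1/2}$. Finally, $\sum_l\sqrt{\lambda_l}$ is the nuclear norm of $\Omega_j^{1/2}\Omega_i^{-1/2}$. It is at most $\|\Omega_j\|^{1/2}\tr\Omega_i^{-1/2}=O_P(n\log n)$.
\end{proof}

\begin{mylem}
\label{lem:learning}
For some $\eta_n\to0$, property (E2) holds with probability tending to one.
\end{mylem}

\begin{proof}
All quantities refer to the ideal run at the current step. Call a pair of blocks \emph{idle} if they have the same type and their lists are both empty or both full. Call step $f$ \emph{safe} if
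\[
\hat w_j\hat\phi_j(x_f)<\hat w_{z_f}\hat\phi_{z_f}(x_f)
\]
for each $j\ne z_f$ that does not form an idle pair with $z_f$. A wrong choice within an idle pair either swaps the names of two empty lists or changes nothing. Blocks of the same type have equal weights. By induction, if all steps up to $\tau$ are safe, then SBF agrees with the ideal run as required by (E2).

The listed indices depend only on the earlier labels. Given those labels and the listed vectors, $(z_f,x_f)$ therefore has density $w_j\hat\phi_j(x)$. Define the overlap
\[
O_{ij}(f)=\int\min(w_i\hat\phi_i,w_j\hat\phi_j).
\]
Suppose $L\le n^{7/4}$. The conditional probability that step $f$ is unsafe is at most the sum of $O_{ij}(f)$ over ordered pairs that are not idle. The same sum bounds the conditional mean of $|\hat\pi(f)-I(f\in\bar G)|$, which equals $2\int\hat g\hat b/(\hat g+\hat b)$. If $L>n^{7/4}$, the same bounds hold with $2\gamma$ in place of the terms for pairs of different types. It suffices to show that the expected sum of these bounds over $f\le\tau$ tends to zero.

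Condition on the earlier labels. For any test that uses $x_f$ and the listed vectors to accept or reject the hypothesis $z_f=i$,
\begin{equation}
\label{eq:test}
E\,O_{ij}(f)\le w_iP(\text{reject}\,|\,z_f=i)+w_jP(\text{accept}\,|\,z_f=j).
\end{equation}
We construct three tests. Let $m=n_0-1$, and let $U$ be an $m\times n$ matrix whose rows are orthonormal, supported on class $0$ and orthogonal to $\mathbf 1$. For a feature $x$ from any block, $Ux$ is spherically symmetric and $\|Ux\|^2$ is distributed as $\chi^2_m/\chi^2_\kappa$.

\emph{Test 1: list $i$ has length $d\ge1$.} Let $D=\min(d,56)$. Apply $U$ to the first $D$ listed vectors to form the $m\times D$ matrix $Y$, and put $y=Ux_f$. Let $\Pi$ project onto the column space of $Y$. Accept if
\[
R=\|\Pi y\|^2/\|(I-\Pi)y\|^2>n^{-1/4}.
\]
If $z_f=j\ne i$, then $y$ is independent of $Y$, and $R$ is distributed as $\chi^2_D/\chi^2_{m-D}$. The acceptance probability is at most $e^{-cn^{3/4}}$.

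If $z_f=i$, the calculation of Section~\ref{sec:dual} applies with $I$ in place of $K_m$, since $U$ removes the mean. Given $Y$, the vector $y$ is a scale mixture of $\mathcal N(0,I+YY^T)$. Hence $R$ is distributed as $(\|\xi\|^2+\|Y\xi\|^2)/\chi^2_{m-D}$, with $\xi$ standard normal in $\mathbb R^D$ and independent of $Y$. The law of $Y$ is invariant under rotations on the right, so $\|Y\xi\|^2$ is distributed as $\chi^2_D\chi^2_m/\chi^2_\kappa$ with independent factors. The rejection probability is at most
\[
P(\chi^2_D\le4n^{-1/4}\chi^2_\kappa)+e^{-cn}\le\epsilon_d,\qquad\epsilon_d=Cn^{-\min(d,56)/8}.
\]

\emph{Test 2: $i$ is good and $j$ is bad.} Accept if the pooled two-sample $t$-statistic of $x_f$ exceeds $n^{3/8}$ in absolute value. If $z_f=j$, this has probability at most $e^{-cn^{3/4}}$. If $z_f=i$, the class means differ almost surely, and the law of the means and variances does not depend on $n$. The rejection probability is then some $\epsilon_0=o(1)$.

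\emph{Test 3: $i$ is good, $j$ is bad and list $j$ is full.} Let $V$ be the matrix of list $j$. Accept if $Mx_f^TV^{-1}x_f>n^{15/8}$. If $z_f=j$, then $x_f^TV^{-1}x_f$ is distributed as $\chi^2_n/\chi^2_{\kappa+M}$, and the acceptance probability is at most $e^{-cn^{15/8}}$. If $z_f=i$, then $x_f$ is independent of $(V,\Omega_j)$. The posterior and the prior of $\Omega_j$ give, respectively,
\[
\frac{Q_j(x_f)}{x_f^TV^{-1}x_f}\sim\chi^2_{n+\kappa+M-1},\qquad\frac{Q_j(x_f)}{x_f^TK_n^{-1}x_f}\sim\chi^2_{n+\kappa-1}.
\]
Except with probability $e^{-cn}$, we thus have
\[
Mx_f^TV^{-1}x_f\ge\tfrac n2\,x_f^TK_n^{-1}x_f\ge\tfrac n2\|Ux_f\|^2 .
\]
The rejection probability is at most $e^{-cn^{1/8}}$.

We now sum \eqref{eq:test} over the steps. A list of capacity $M$ for block $i$ stays at each length $d<M$ for $1/w_i$ steps in expectation.

For a pair of the same type that is not idle, apply Test 1 to the longer list. The pair is not idle for at most $2M/w_i$ steps in expectation, and $w_i=w_j$. Its total contribution is at most
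\[
2\sum_{d=1}^{55}\epsilon_d+CM\bigl(n^{-7}+e^{-cn^{3/4}}\bigr)=o(1).
\]
For a pair with $i$ good and $j$ bad there are three cases.
\begin{itemize}
\item If $L\le\sqrt n$, use Test 2 while list $i$ is empty and Test 1 afterwards. Since $E\tau\le CM/\gamma$, the total is at most $\sum_{d=0}^{55}\epsilon_d+CM(n^{-7}+e^{L-cn^{3/4}})=o(1)$.
\item If $\sqrt n<L\le n^{7/4}$, use $O_{ij}\le\gamma$ until list $j$ is full, which takes at most $CM$ steps in expectation. Then use Test 3. The total is at most $CM(\gamma+e^{-cn^{1/8}}+e^{L-cn^{15/8}})=o(1)$.
\item If $L>n^{7/4}$, then $E\tau\le CM$, and the total is at most $CM\gamma=o(1)$. \qedhere
\end{itemize}
\end{proof}

\begin{mylem}
\label{lem:plugin}
Property (E3) holds for the ideal run with probability tending to one.
\end{mylem}

\begin{proof}
It suffices to treat one segment, with size $m$ and Wishart matrix $W$. Put $N=m+\kappa+M-1$. Given the full list, $V^{1/2}WV^{1/2}\sim\mathcal W_m(N,I)$. With probability tending to one, all its eigenvalues are $N(1+O(n^{-5/2}))$. On this event, uniformly in $x$,
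\[
Nx^TV^{-1}x=\bigl(1+O(n^{-5/2})\bigr)x^TWx,\qquad\log|NV^{-1}|=\log|W|+O(n^{-3/2}).
\]
The ratio of gamma functions in \eqref{eq:predictive} is $(N/2)^{m/2}e^{O(n^2/M)}$. If $x^TWx\le n^3$, then $(N+1)\log(1+x^TV^{-1}x)=(1+O(n^{-3}))Nx^TV^{-1}x$. Substituting these estimates into \eqref{eq:predictive} gives (E3).
\end{proof}

\begin{mylem}
\label{lem:boundary}
Under (E1), for large $n$ and all $\eta$ below a positive constant,
\[
\int_{\{|q-T|\le\eta\}}(g+b)\le C\eta r .
\]
\end{mylem}

\begin{proof}
Let $Y=\log(g/b)$ and $y_0=\log(T/(1-T))$. For small $\eta$, $|q-T|\le\eta$ implies $|Y-y_0|\le C\eta$. We also have $b\le Cg$ on $\{|Y-y_0|\le1\}$, and $\int_{\{Y<y_0\}}g\le Cr$. It therefore suffices to prove, for $\eta\le1$, that
\begin{equation}
\label{eq:shell}
\int_{\{|Y-y_0|\le\eta\}}g\le C\eta\int_{\{Y<y_0\}}g .
\end{equation}

Fix a unit vector $x$, and regard $g$, $b$ and $Y$ as functions of $s$ along the ray $e^sx$. Put $a_i=w_i\phi_i/g$ for good $i$. Then
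\[
\frac d{ds}\log g=-\sum_ia_iQ_i=2\log g+2\sum_ia_i\log a_i-2\sum_ia_i\log\bigl(w_i\phi_i(0)\bigr),
\]
and the same formula holds for $b$ with bad blocks. By (E1), balance and $\gamma\le1/2$,
\[
\log\bigl(w_j\phi_j(0)\bigr)-\log\bigl(w_i\phi_i(0)\bigr)\ge\tfrac12\log\tbinom n{n_0}-\sqrt n-C\ge cn
\]
for bad $j$ and good $i$. It follows that $Y'\ge2Y+cn$, and that $Y<y_0-1$ near the origin. Once $Y$ reaches $y_0-1$, it increases at a rate of at least $cn/2$.

The set where $|Y-y_0|\le\eta$ is thus empty, or an interval $[s_0,s_1]$ of length at most $C\eta/n$ with $Y<y_0$ on $(-\infty,s_0)$. The radial volume element is $e^{ns}ds$, and $g$ decreases in $s$. Hence
\[
\int_{s_0}^{s_1}g(s)e^{ns}ds\le\frac{C\eta}ng(s_0)e^{ns_0}\le C\eta\int_{-\infty}^{s_0}g(s)e^{ns}ds .
\]
Integrating over directions gives \eqref{eq:shell}.
\end{proof}

\begin{mylem}
\label{lem:ball}
Let $H$ be the distribution function of $\sum_l\lambda_l\xi_l^2$, where $\lambda_l>0$ and the $\xi_l$ are independent standard normal variables. Put $\Lambda=\sum_l\sqrt{\lambda_l}$. For $0<y\le y'$,
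\[
\log\frac{H(y')}{H(y)}\le\Bigl(\frac{y'}y-1\Bigr)\Bigl(1+\frac{2\Lambda^2}y\Bigr).
\]
\end{mylem}

\begin{proof}
Let $a=(\Lambda/y)^2$, and change the variance of each $\xi_l$ to $1/(1+a\lambda_l)$. The sum then has mean $\sum_l\lambda_l/(1+a\lambda_l)\le\Lambda/(2\sqrt a)=y/2$, so it is at most $y$ with probability at least $1/2$. The original density is at least $\prod_l(1+a\lambda_l)^{-1/2}$ times the new one. Since $\log(1+x)\le\sqrt x$, we obtain $H(y)\ge\frac12e^{-\Lambda^2/(2y)}$ for every $y>0$.

The set $\{(\xi,s):(\sum_l\lambda_l\xi_l^2)^{1/2}\le s\}$ is convex, and marginals of log-concave functions are log-concave \citep{P73}. Hence $\log H(s^2)$ is concave in $s>0$. Comparing its slopes on $[\sqrt y/2,\sqrt y]$ and $[\sqrt y,\sqrt{y'}]$ gives
\[
\log\frac{H(y')}{H(y)}\le2\Bigl(\sqrt{y'/y}-1\Bigr)\log\frac1{H(y/4)}\le\Bigl(\frac{y'}y-1\Bigr)\Bigl(\log2+\frac{2\Lambda^2}y\Bigr).\qedhere
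\]
\end{proof}

\begin{mylem}
\label{lem:det}
Let $n_0=n_1$, let $i$ be good and $j$ bad, and fix $0<t<1$. Then
\[
\log|t\Omega_i+(1-t)\Omega_j|=\log n!+2n\log\Bigl(\sqrt{t/2}+\sqrt{1-t}\Bigr)+O_P(\log n).
\]
\end{mylem}

\begin{proof}
Write the matrix of each of the three segments as $K_m^{-1/2}WK_m^{-1/2}$. Let $H$ be obtained from $t\Omega_i+(1-t)\Omega_j$ by replacing each $K_m$ with the identity. The two matrices differ by rank at most six. As in Lemma~\ref{lem:typical}, both have their eigenvalues in $[n^{-2},Cn]$ with probability tending to one. By interlacing, their log-determinants differ by $O_P(\log n)$.

We have $H=\sum_l\zeta_l\zeta_l^T$ with independent centered Gaussian vectors of three kinds. For each class, $n/2+\kappa-1$ vectors have independent entries of variance $t$ on that class and vanish elsewhere. The other $n+\kappa-1$ vectors have covariance $(1-t)I$.

We first show that
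\begin{equation}
\label{eq:logE}
\log|H|=\log E|H|+O_P(\log n).
\end{equation}
Let $Z_l=E(|H|\,\big|\,\zeta_1,\ldots,\zeta_l)$. Condition on $\zeta_1,\ldots,\zeta_{l-1}$, and let $\xi$ be $\zeta_l$ rescaled to be standard normal on its support. The identity $|B+\zeta\zeta^T|=|B|+\zeta^T\adj(B)\zeta$ gives
\[
Z_l/Z_{l-1}=1-\tr A+\xi^TA\xi,
\]
where $A$ is positive semidefinite and $\tr A\le1$.

Let $m$ be the number of unrevealed vectors of the same kind as $\zeta_l$, including $\zeta_l$. We claim that $\|A\|\le1/m$. Fix a unit vector $e$ in their support. Multiply their components along $e$ by $\sqrt y$, and let $h(y)$ be the resulting conditional mean of $|H|$. In an orthonormal basis containing $e$, the Gram determinant $|H|$ is a nonnegative quadratic form in the row $(e^T\zeta_1,e^T\zeta_2,\ldots)$. The rescaled entries are centered and independent of all other entries, so $h(y)=h_0+yh_1$ with $h_0\ge0$. On the other hand, the conditional mean of $|H|$ is affine in the covariance of each unrevealed vector. By symmetry, $h'(1)=mZ_{l-1}e^TAe$. Since $h'(1)=h_1\le h(1)=Z_{l-1}$, the claim follows.

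The function $E\log(1+\sum_sa_s(\xi_s^2-1))$ is concave in the eigenvalues $a_s$ of $A$. These lie in the polytope $0\le a_s\le1/m$, $\sum_sa_s\le1$. At an extreme point, at most $m$ coordinates equal $1/m$ and the others vanish. By conditional Jensen's inequality, the value there is at least $E\log(\chi^2_m/m)\ge-2/m$. Summing over $l$ gives $E\log(|H|/E|H|)\ge-C\log n$. The positive part of this logarithm has mean at most one, and \eqref{eq:logE} follows from Markov's inequality.

It remains to evaluate $E|H|$. By the Cauchy--Binet formula and independence, it is a sum over injective assignments of the $n$ coordinates to the vectors $\zeta_l$. Each assignment contributes the product of the corresponding variances. Suppose $a_y$ coordinates of class $y$ go to vectors supported on that class, and put $a=a_0+a_1$. Up to factors polynomial in $n$, such assignments contribute
\[
\frac{n!}{a!}\,t^a(1-t)^{n-a}\prod_{y=0,1}\frac{((n/2)!)^2}{a_y!\,((n/2-a_y)!)^2}.
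\]
The factorial is log-convex, so for fixed $a$ this is largest when $|a_0-a_1|\le1$. By Stirling's formula, its value there is $n!\binom na^2(t/2)^a(1-t)^{n-a}$, again up to polynomial factors. After division by $n!$, these values are the squares of the terms in the binomial expansion of $(\sqrt{t/2}+\sqrt{1-t})^n$. Hence $\log E|H|=\log n!+2n\log(\sqrt{t/2}+\sqrt{1-t})+O(\log n)$.
\end{proof}

\end{document}
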